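\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\acc}{\mathcal{U}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\bur}{\mathcal{B}}
\newcommand{\gap}{\mathcal{G}}
\newcommand{\tr}{\mathcal{T}}
\newcommand{\lip}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\DeclareMathOperator{\supp}{supp}

\title{The Unavoidable Social Cost of Strategic Classification}
\author{Claude}
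\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Defending a classifier against gaming imposes costs on the qualified individuals it is meant to accept. Known characterizations of this trade-off reduce the features to a single score. They leave open how much of the burden is forced by gaming and how much is due to the choice of decision rule.

We determine the least possible social burden at every level of accuracy, for every distribution and every metric cost, over all decision procedures, including randomized, secret, and interactive ones. The answer is given by an optimal transport problem. For norm costs, it is attained by a rule that observes the features twice and can be learned by linear programming.

We also characterize what is achievable when costs are private and differ across individuals. This gives an exact condition for Bayes-optimal accuracy on both an advantaged and a disadvantaged group, and the least disparity at which it can be reached.
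\end{abstract}

\section{Introduction}

People who are judged by a statistical rule have reason to change what the rule sees. An institution that anticipates this can protect its accuracy by demanding more of applicants~\cite{bruckner,hardt}. The demand falls on everyone, however, and qualified applicants end up paying to distinguish themselves from imitators.

Milli, Miller, Dragan, and Hardt~\cite{milli} named this cost the \emph{social burden}. They proved that it rises with the institution's accuracy and can fall unevenly across groups. Their analysis concerns deterministic classifiers and costs that depend on the features only through the likelihood of a positive label, so that the only choice is a threshold. Later work showed that randomization can help~\cite{braverman,prs22,liqiu}, again in one dimension.

Real institutions have many features, and many options besides a threshold. They can run lotteries, hide the rule, ask questions, and examine an applicant more than once. To call the trade-off intrinsic, we need to know how much burden remains when all of these are allowed. This question appears difficult, since with general metric costs even the most accurate deterministic classifier is NP-hard to find~\cite{hardt}.

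In this work, we answer it exactly. Suppose acceptance is worth $1$, and a negative individual can imitate a positive one at cost $c<1$. Under any procedure, their utilities differ by at most $c$. The remaining $1-c$ must be lost, either as a chance of accepting the first or as a burden on the second. Matching such pairs across the population gives a lower bound on the total loss. We show that the best matching is the only obstruction.

The optimal procedure is simple. The institution looks at the individual's features, which may already be manipulated. It then names a further change, tailored to what it saw, and looks again. This lets it charge each applicant just enough to deter her own potential imitators. A classifier cannot do so in general, because a destination offered to one applicant is open to everyone near that destination.

\subsection{Our Contributions}

\begin{enumerate}
\item We give a formula for the accuracy--burden frontier over all procedures (Theorem~\ref{thm:main}). It holds for every distribution and every metric cost, and also for the usual one-sided linear costs. For norms and one-sided linear costs, two looks attain the frontier, and a linear program learns it from data.

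\item We show that the second look matters. Ordinary classifiers, even randomized ones, can impose a burden that is larger by an unbounded factor, and their least error is NP-hard to approximate (Section~\ref{sec:one}).

\item We characterize all achievable outcomes when individuals have private costs from a finite-dimensional family of norms (Theorem~\ref{thm:types}). For two groups, we find exactly when Bayes accuracy is possible and the least social gap it entails (Theorem~\ref{thm:gap}). The disadvantaged group's cost enters only through the direction in which that group is \emph{least} disadvantaged.

\item When gaming ability is private and log-concave, we determine the best predictive power of any procedure within a factor of two. It is a Wasserstein distance between the classes, at a scale set by the dispersion of ability (Theorem~\ref{thm:dispersed}).
\end{enumerate}

\section{Model}\label{sec:model}

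\paragraph{Population.}
An individual has features $X\in\X$ and a label $Y\in\{0,1\}$. Let $\mu$ be the law of $X$, let $P_y$ be its law given $Y=y$, and let $\pi=\pr(Y=1)\in(0,1)$. Write $\ell(x)=\pr(Y=1\mid X=x)$. Without manipulation, accuracy is maximized by the Bayes classifier $h^*=\ind{\ell>1/2}$.

\paragraph{Assumptions on the cost.}
Changing features from $x$ to $z$ costs $c(x,z)\in[0,\infty)$ and leaves the label unchanged. We assume $c(x,x)=0$ and the triangle inequality
\[
c(x,z)\le c(x,y)+c(y,z).
\]
The latter holds whenever an individual is free to make a change in several steps. The cost need not be symmetric. For regularity, we assume that $\rho(x,z)=\max\{c(x,z),c(z,x)\}$ is a complete separable metric, and that functions on $\X$ are Borel.

We say that $c$ \emph{has room} if, for all $x$ and all $e\in[0,1]$, some $z$ has $c(x,z)=e$. Every norm on $\R^d$ has room. So does $\sum_j w_j(z_j-x_j)_+$ with positive weights, under which lowering a feature is free.

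\paragraph{Procedures.}
The institution commits to a \emph{procedure}: an interaction with the individual that ends in a decision $D\in\{0,1\}$. It may exchange messages, flip public or secret coins, and look at the individual's current features any number of times. She may change her features before every look, including the first, and pays for each change. The institution never observes her true features directly.

Formally, a procedure offers a set of \emph{plans}, which are the individual's strategies. A plan $s$ determines the joint law of the decision $D$ and a finite sequence $Z_1,\dots,Z_T$ of displayed features, where $T$ may be random. The plans and their laws do not depend on the true features. One plan is to abstain, with $T=D=0$. For an individual at $x$, put $Z_0=x$ and
\[
p(s)=\pr_s(D=1),\qquad C(x,s)=\ex_s\sum_{t=1}^{T}c(Z_{t-1},Z_t),\qquad u(x)=\sup_s\,\{p(s)-C(x,s)\}.
\]

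\begin{definition}[Outcome]
An \emph{outcome} of a procedure is a pair $(q,u)$, where $u$ is the utility above and $q(x)=p(s_x)$ for some plan $s_x$ attaining the supremum.
\end{definition}

A \emph{classifier} $f:\X\to[0,1]$ is the procedure that looks once and accepts with probability $f(Z_1)$. Ties can give a procedure several outcomes. Our lower bounds cover all of them, and the main theorem includes a construction whose outcome is unique.

\paragraph{Accuracy and social burden.}
The accuracy of an outcome is $\acc=\int [q\ell+(1-q)(1-\ell)]\dd\mu$. Its shortfall from Bayes accuracy is the \emph{excess error}
\[
\err=\err(q)=\int|2\ell-1|\,|q-h^*|\dd\mu .
\]

\begin{definition}[Social burden]
The social burden of an outcome is $\bur=\int(1-u)\dd P_1$.
\end{definition}

This is what a positive individual loses on average, through effort or rejection, compared with being accepted for free. For a deterministic classifier, $1-u(x)=\min\{1,\inf_{f(z)=1}c(x,z)\}$. Thus $\bur$ is the burden of~\cite{milli} with each individual's cost capped at the value of acceptance, and lower bounds on $\bur$ apply to their measure as well.

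\paragraph{Lipschitz utilities.}
Define
\[
\lip=\lip(c)=\{u:\X\to[0,1]\;:\;u(z)-u(x)\le c(x,z)\text{ for all }x,z\}.
\]
Members of $\lip$ are $1$-Lipschitz for $\rho$. By a diagonal argument, every sequence in $\lip$ has a subsequence that converges pointwise to a member of $\lip$. By dominated convergence, the minima over $\lip$ below are attained.

\section{Accuracy Versus Social Burden}\label{sec:frontier}

We first describe every outcome that a procedure can produce. We then optimize over this set, explain how to choose and learn a point on the frontier, and compare the result with ordinary classifiers.

\subsection{The Exact Trade-Off}

\begin{definition}[Two-look rule]\label{def:two}
Suppose $c$ has room, $u\in\lip$, and $u\le q\le1$. For each $z$, fix a point $z^+$ with $c(z,z^+)=q(z)-u(z)$. The \emph{two-look rule} for $(q,u)$ accepts with probability $q(Z_1)$ if $Z_2=Z_1^+$, and otherwise rejects.
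\end{definition}

Call $u\in\lip$ \emph{strict} if $u>0$ and $u(z)-u(x)<c(x,z)$ whenever $z\ne x$.

\begin{lemma}\label{lem:outcomes}
Every outcome satisfies $u\in\lip$ and $u\le q\le1$. If $c$ has room, every such pair is an outcome of its two-look rule, and it is the only outcome when $u$ is strict.
\end{lemma}

\begin{proof}
Abstention gives $u\ge0$, and nonnegative costs give $u\le q\le 1$. Only the first move of a plan has a cost that depends on the true features. The triangle inequality therefore gives $C(x,s)\le c(x,z)+C(z,s)$ for every $s$. Taking suprema yields $u(x)\ge u(z)-c(x,z)$.

Under the two-look rule, an individual at $x$ who displays $z$ and then $z^+$ receives
\[
q(z)-c(x,z)-c(z,z^+)=u(z)-c(x,z)\le u(x),
\]
with equality at $z=x$. Any other behavior gives at most $0$. So displaying $x$ and then $x^+$ is optimal, and uniquely so if $u$ is strict.
\end{proof}

Next we formalize the matching of imitators to their targets.

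\begin{definition}[Transport value]
For finite measures $\alpha,\beta$ on $\X$, let
\[
\tr(\alpha,\beta)=\sup_\gamma\int\bigl(1-c(y,x)\bigr)_+\dd\gamma(y,x),
\]
where $\gamma$ ranges over nonnegative measures on $\X\times\X$ whose first marginal is at most $\alpha$ and whose second marginal is at most $\beta$.
\end{definition}

On a finite population, this is a maximum-weight fractional matching. The next lemma is a form of Kantorovich duality, proved in Appendix~\ref{app:dual}.

\begin{lemma}\label{lem:dual}
$\displaystyle \tr(\alpha,\beta)=\min_{u\in\lip}\Bigl\{\int u\dd\alpha+\int(1-u)\dd\beta\Bigr\}$.
\end{lemma}

The imitators who matter are described by the measure
\[
\nu=(1-2\ell)_+\,\mu,
\]
which records the surplus of negative over positive individuals at each feature vector.

\begin{theorem}[Accuracy--burden frontier]\label{thm:main}
For $\varepsilon\ge0$, let
\[
\bur^*(\varepsilon)=\sup_{t\ge0}\,\bigl\{\tr(t\nu,P_1)-t\varepsilon\bigr\}.
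\]
\begin{enumerate}[label=(\alph*)]
\item Every outcome of every procedure with $\err\le\varepsilon$ has $\bur\ge\bur^*(\varepsilon)$.
\item If $c$ has room, a two-look rule with $q=\max\{h^*,u\}$ attains $\err\le\varepsilon$ and $\bur=\bur^*(\varepsilon)$.
\item If $c$ has room or is symmetric, then for every $\delta>0$ some procedure has a unique outcome, and this outcome satisfies $\err\le\varepsilon+\delta$ and $\bur\le\bur^*(\varepsilon)+\delta$.
\end{enumerate}
Under the hypothesis of (c), for every $\lambda\ge0$ the infimum over all outcomes is
\begin{equation}\label{eq:main}
\inf\,(\err+\lambda\bur)=\tr(\nu,\lambda P_1).
\end{equation}
\end{theorem}

\begin{proof}
Consider the set
\[
F=\Bigl\{\Bigl(\int u\dd\nu,\ \int(1-u)\dd P_1\Bigr):u\in\lip\Bigr\}\subset\R^2 .
\]
It is convex and compact, and it contains $(0,1)$. The minimax theorem and Lemma~\ref{lem:dual} give
\begin{equation}\label{eq:minimax}
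\min_{(e,b)\in F,\ e\le\varepsilon}b
=\min_{(e,b)\in F}\sup_{t\ge0}\{b+t(e-\varepsilon)\}
=\sup_{t\ge0}\min_{(e,b)\in F}\{b+t(e-\varepsilon)\}
=\bur^*(\varepsilon).
\end{equation}
By Lemma~\ref{lem:outcomes}, every outcome has $u\in\lip$ and
\begin{equation}\label{eq:err}
\err(q)\ge\int q\dd\nu\ge\int u\dd\nu .
\end{equation}
Together with~\eqref{eq:minimax}, this proves (a). Both inequalities in~\eqref{eq:err} are equalities for $q=\max\{h^*,u\}$. If $c$ has room, Lemma~\ref{lem:outcomes} therefore realizes every point of $F$ as a pair $(\err,\bur)$. This proves (b).

For (c), we first show that strict functions are uniformly dense in $\lip$. Take a dense sequence $(x_i)_{i\ge1}$ and let $w(x)=\sum_i2^{-i}\min\{1,c(x_i,x)\}$. Each function $\min\{1,c(x_i,\cdot)\}$ lies in $\lip$, so $w\in\lip$. If $w(z)-w(x)=c(x,z)$, then equality holds for each of these functions. By continuity,
\[
\min\{1,c(y,z)\}-\min\{1,c(y,x)\}=c(x,z)\qquad\text{for all }y.
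\]
Taking $y=z$ gives $c(x,z)=c(z,x)=0$, so $x=z$. Hence, for $u\in\lip$ and $\delta\in(0,1)$, the function $u_\delta=(1-\delta)u+\delta(1+w)/2$ is strict and within $\delta$ of $u$.

If $c$ has room, use the two-look rule for $(\max\{h^*,u_\delta\},u_\delta)$. If $c$ is symmetric, apply Lemma~\ref{lem:metric} of Appendix~\ref{app:metric} to $u_\delta$. Either way, we obtain a unique outcome whose error and burden exceed the coordinates of any given point of $F$ by at most $\delta$. This proves (c). With~\eqref{eq:err}, it also shows that $\inf(\err+\lambda\bur)=\min_{(e,b)\in F}(e+\lambda b)$, which is~\eqref{eq:main} by Lemma~\ref{lem:dual}.
\end{proof}

The optimal rule has the same form everywhere on the frontier. Everyone whom the Bayes classifier accepts is accepted with certainty, after effort $1-u(x)$. Everyone else spends nothing and is accepted with probability $u(x)$. This lottery is the only source of excess error. It makes imitation less attractive, which lowers the effort that must be asked of others.

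\subsection{Choosing and Learning a Trade-Off}

We begin with an institution that will not change any of its decisions. For $R\subseteq\X$, define the \emph{margin}
\[
m_R(x)=\min\Bigl\{1,\ \inf_{y\in R}c(y,x)\Bigr\},\qquad m_\emptyset=1 .
\]

\begin{corollary}\label{cor:margin}
Suppose $c$ has room. Let $h:\X\to\{0,1\}$ and $R=h^{-1}(0)$. Then $(h,m_R)$ is an outcome of a two-look rule, and every outcome $(h,u)$ of any procedure has $u\le m_R$. The least burden at Bayes accuracy is
\[
\bur^*(0)=\int(1-m_{\supp\nu})\dd P_1 .
\]
\end{corollary}

\begin{proof}
The function $m_R$ is the largest member of $\lip$ that vanishes on $R$. Apply Lemma~\ref{lem:outcomes}. For the last claim, a function $u\in\lip$ is continuous, so $\int u\dd\nu=0$ if and only if $u$ vanishes on $\supp\nu$.
\end{proof}

So a classifier trained with no regard for incentives can keep its decisions under strategic behavior, and one rule does so at the least loss to every individual simultaneously. That loss is one minus her margin.

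An institution might instead count only the effort that positive individuals spend, $\mathcal{C}=\int\ell\,(q-u)\dd\mu$. Braverman and Garg~\cite{braverman} show that in one dimension some Lipschitz classifier minimizes $\err+\mathcal{C}$. They note that this fails if $\mathcal C$ has weight below one. We obtain the optimum over procedures for every weight and dimension.

\begin{corollary}\label{cor:effort}
If $c$ has room and $\beta\ge0$, then
\[
\min\,(\err+\beta\,\mathcal{C})=\tr\bigl(\nu,\ \min\{(2\ell-1)_+,\beta\ell\}\,\mu\bigr).
\]
\end{corollary}

\begin{proof}
Fix $u\in\lip$ and minimize pointwise over $q\in[u,1]$. Where $\ell\le1/2$, the integrand is $(1-2\ell)q+\beta\ell(q-u)$, with minimum $(1-2\ell)u$. Elsewhere it is $(2\ell-1)(1-q)+\beta\ell(q-u)$, with minimum $(1-u)\min\{2\ell-1,\beta\ell\}$. Now apply Lemmas~\ref{lem:outcomes} and~\ref{lem:dual}.
\end{proof}

To learn a rule for the objective~\eqref{eq:main}, first train a classifier $h:\X\to\{0,1\}$ by any non-strategic method. Fix a weight $\omega\ge0$, corresponding to $\lambda=\omega\pi$. On $n$ fresh unmanipulated samples $(x_i,y_i)$, solve
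\[
\min_{u_1,\dots,u_n\in[0,1]}\ \sum_i\Bigl(\bigl|\max\{h(x_i),u_i\}-y_i\bigr|+\omega\,y_i(1-u_i)\Bigr)
\quad\text{subject to}\quad u_j-u_i\le c(x_i,x_j).
\]
This is a linear program, because $h(x_i)$ and $y_i$ are binary. Set $\hat u(x)=\min\{1,\min_i[u_i+c(x_i,x)]\}$ and deploy the two-look rule for $(\max\{h,\hat u\},\hat u)$.

\begin{proposition}\label{prop:learn}
Suppose $c$ has room and $\supp\mu$ can be partitioned into $K$ Borel sets of $\rho$-diameter at most $\eta$. If $n\ge[K\log(1+1/\eta)+\log(2/\delta)]/(2\eta^2)$, then with probability at least $1-\delta$ the learned outcome satisfies
\[
\err+\lambda\bur\le\tr(\nu,\lambda P_1)+\err(h)+10(1+\omega)\eta .
\]
\end{proposition}

\begin{proof}
We have $\hat u\in\lip$ and $\hat u(x_i)=u_i$, so $\hat u$ minimizes the empirical loss over $\lip$. The loss lies in $[0,1+\omega]$ and is $(1+\omega)$-Lipschitz in $u(x)$. Up to an additive constant, its expectation is $\err(\max\{h,u\})+\lambda\int(1-u)\dd P_1$.

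On $\supp\mu$, each $u\in\lip$ is within $2\eta$ of a function that is constant on each cell and takes values in $\eta\mathbb{Z}\cap[0,1]$. There are at most $(1+1/\eta)^K$ such functions. By Hoeffding's inequality, with probability at least $1-\delta$ all of them have empirical mean loss within $(1+\omega)\eta$ of its expectation. The deviation over $\lip$ is then at most $5(1+\omega)\eta$, so $\hat u$ is optimal up to $10(1+\omega)\eta$.

Finally, $|\max\{h,u\}-\max\{h^*,u\}|\le|h-h^*|$ implies $\err(\max\{h,u\})\le\int u\dd\nu+\err(h)$. Lemma~\ref{lem:dual} completes the proof.
\end{proof}

The number $K$ can be exponential in the dimension. The rule of Corollary~\ref{cor:margin} needs no samples beyond those used to train $h$.

\subsection{The Role of the Second Look}\label{sec:one}

Sometimes the feature space can stand in for the second look.

\begin{example}[A spare feature]
Let $\X=\X_0\times[0,\infty)$ with cost $c_0(x,z)+|t-t'|$, and suppose everyone starts at $t=0$. The last coordinate could be time spent on an optional application. The classifier
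\[
f(z,t)=q(z)\,\ind{t=q(z)-u(z)}
\]
offers the population the same payoffs as in the proof of Lemma~\ref{lem:outcomes}. Here Theorem~\ref{thm:main} gives the exact frontier for ordinary randomized classifiers, whatever the cost $c_0$ satisfying our assumptions.
\end{example}

In general, one look is worse, both in burden and in computation.

\begin{example}[Euclidean costs]
In the Euclidean plane, place a positive individual at the origin and negative individuals at $(\pm r,0)$, where $0<r<1$. Under a classifier with no error, the positive individual moves to some $z$ with $f(z)=1$. This point must be at distance at least $1$ from both negative individuals. Averaging the two squared distances gives $\|z\|^2+r^2\ge1$, so the burden is at least $\sqrt{1-r^2}$. By Corollary~\ref{cor:margin}, two looks need only $1-r$. The ratio is unbounded as $r\to1$.
\end{example}

\begin{proposition}\label{prop:hard}
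On finite metric spaces, it is NP-hard to approximate the least error probability of a randomized classifier within any constant factor, however ties are broken. This holds on instances where a procedure with two looks makes no errors.
\end{proposition}

\begin{proof}
We reduce from minimum set cover, which is NP-hard to approximate within any constant~\cite{dinur}. Let $k$ be the optimal cover size. For each element $i$, create a positive point $x_i$ and a negative point $t_i$, joined by an edge of length $1/4$. For each set $j$, create a negative point $z_j$, joined by edges of length $7/8$ to the points $x_i$ of its elements. The cost is shortest-path distance capped at $2$, and the distribution is uniform. We count expected misclassified points.

The classifier that accepts exactly the points $z_j$ of an optimal cover makes $k$ errors. Every $x_i$ moves to such a point, while all other negative points are too far away.

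Conversely, take any classifier $f$ and let $J=\{j:f(z_j)\ge7/8\}$. Each $j\in J$ contributes error $q(z_j)\ge u(z_j)\ge7/8$. If $J$ does not cover $i$, then $x_i$ can only display $x_i$ or $t_i$ in a best response. Hence
\[
q(x_i)\le\max\{f(x_i),f(t_i)\}\le u(t_i)+\tfrac14\le q(t_i)+\tfrac14,
\]
and the pair $x_i,t_i$ contributes error at least $3/4$. Adding one set per uncovered element turns $J$ into a cover, so the total error is at least $3k/4$.

With two looks, accept exactly those who display some $x_i$ and then an adjacent $z_j$. This costs each positive point $7/8$ and each negative point at least $9/8$.
\end{proof}

\section{Fairness Across Groups}\label{sec:fair}

We now ask which disparities survive when the procedure can be chosen freely. Each individual belongs to a group $g$ that the institution does not observe. Write $\acc_g$ and $\bur_g$ for the accuracy and burden within group $g$. Following~\cite{milli}, the \emph{social gap} between groups $a$ and $b$ is $\gap=\bur_b-\bur_a$.

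\subsection{Unequal Feature Distributions}

Suppose the groups share a cost that has room, and responses depend on $x$ alone. Let $P_{1,g}$ be the law of the positive individuals in group $g$. The proof of Theorem~\ref{thm:main} gives the joint frontier: for $\lambda_a,\lambda_b\ge0$,
\[
\min\,(\err+\lambda_a\bur_a+\lambda_b\bur_b)=\tr(\nu,\ \lambda_aP_{1,a}+\lambda_bP_{1,b}).
\]
Moreover, $\gap=1-\int u\dd P_{1,b}-\int(1-u)\dd P_{1,a}$. By Lemmas~\ref{lem:outcomes} and~\ref{lem:dual}, the achievable gaps form exactly the interval
\[
\bigl[\,\tr(P_{1,a},P_{1,b})-1,\ \ 1-\tr(P_{1,b},P_{1,a})\,\bigr].
\]
If free moves can carry $P_{1,a}$ to $P_{1,b}$, the left endpoint is zero and no procedure favors group $b$. For a single score, this is first-order stochastic dominance, the notion of disadvantage used in~\cite{milli}.

\subsection{Unequal Costs}

Now let $\X=\R^d$, with true features in a set $S\subseteq\R^d$. Group $g\in G$ has cost $c_g(x,z)=N_g(z-x)$, where $N_g$ is nonnegative, subadditive, and positively homogeneous. Assume that any two of the functions $N_g$ are within a constant factor of each other, and that together they span a vector space of finite dimension $k$. This covers any finite collection of norms. It also covers weighted $\ell_1$ costs in which every individual has her own private positive weights.

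An outcome is now a family $(q_g,u_g)_{g\in G}$ of functions on $S$. A \emph{task} is a finite list of moves $\tau=(v_1,\dots,v_r)$, which costs group $g$ the amount $N_g(\tau)=\sum_iN_g(v_i)$.

\begin{theorem}\label{thm:types}
Functions $q_g,u_g:S\to[0,1]$ form an outcome of some procedure if and only if the following hold.
\begin{enumerate}[label=(\roman*)]
\item $u_g(z)-u_g(x)\le N_g(z-x)$ for all $x,z\in S$ and $g\in G$.
\item For each $x\in S$ and $g\in G$, there is a task $\tau_{x,g}$ of at most $k$ moves such that
\[
q_g(x)-N_{g'}(\tau_{x,g})\le u_{g'}(x)\quad\text{for all }g'\in G,\qquad\text{with equality for }g'=g .
\]
\end{enumerate}
Every outcome can be produced with at most $k+1$ looks and no randomness before the final decision. For weighted $\ell_1$ costs, two looks suffice.
\end{theorem}

\begin{proof}
Condition (i) is necessary as in Lemma~\ref{lem:outcomes}. For (ii), choose a basis $N_{g_1},\dots,N_{g_k}$ and let $\Phi(v)=(N_{g_1}(v),\dots,N_{g_k}(v))$. Each $N_{g'}$ is a linear function of $\Phi$. By homogeneity, the finite sums of vectors $\Phi(v)$ form a convex cone $\mathcal K\subseteq\R^k$.

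Let $s$ be the best response of $(x,g)$, and let $\xi=\sum_t\Phi(Z_t-Z_{t-1})$ with $Z_0=x$. The plan has finite cost for $g$, hence for every group. So $\xi$ is an integrable random vector in $\mathcal K$. Its mean lies in $\mathcal K$, even if $\mathcal K$ is not closed. (If the mean is outside the relative interior, a proper supporting hyperplane through it contains $\xi$ almost surely, and we induct on the dimension.) By Carath\'eodory's theorem for cones and homogeneity, $\ex\xi=\sum_{i=1}^r\Phi(v_i)$ with $r\le k$.

The task $\tau_{x,g}=(v_1,\dots,v_r)$ thus costs each group exactly what $s$ costs that group from $x$. Since $s$ is available to every group and optimal for $g$, condition (ii) follows.

Conversely, suppose (i) and (ii) hold. Ask the individual to display a point $z\in S$, name a group $g'$, and perform $\tau_{z,g'}$, with a look after each move. If she complies, accept with probability $q_{g'}(z)$; otherwise reject. Complying gives $(x,g)$ the utility
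\[
q_{g'}(z)-N_g(\tau_{z,g'})-N_g(z-x)\le u_g(z)-N_g(z-x)\le u_g(x),
\]
with equality for $(z,g')=(x,g)$. Other plans give at most $0$.

For weighted $\ell_1$ costs, replace a task by the single move $\sum_i|v_i|$, with absolute values taken coordinatewise. No group's cost changes.
\end{proof}

For weighted $\ell_1$ costs, (i) and (ii) are linear in $q$, $u$, and these nonnegative moves. When $S$ and $G$ are finite, a linear program of polynomial size therefore optimizes over all procedures, under any linear constraints on group accuracies, burdens, and gaps.

For two groups that differ only in cost, there is a closed form. Let $N_a$ and $N_b$ be norms, let $(X,Y)$ have the same law in both groups, and suppose $\mu(\ell=1/2)=0$. Assume that no change is cheaper for group $b$, so that
\[
\kappa=\min_{v\ne0}\frac{N_b(v)}{N_a(v)}\ge1 .
\]
Proportional costs $c_b=\kappa c_a$, as in~\cite{milli}, are a special case. Let $A=\{\ell>1/2\}$, and let $m=m_{\supp\nu}$ be the margin under $c_a$. Let $\acc_0$ be the best accuracy of a classifier in $\lip(c_b)$ when nobody moves. This is the best that can be done on group $b$ with no effort from its members.

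\begin{theorem}\label{thm:gap}
In this setting, the following hold.
\begin{enumerate}[label=(\alph*)]
\item Every outcome satisfies $\gap\ge(1-1/\kappa)\,(\acc_b-\acc_0)_+/\pi$.
\item Bayes accuracy on both groups is achievable if and only if $m\ge1-1/\kappa$ almost everywhere on $A$. In that case, the least social gap at Bayes accuracy is
\[
(\kappa-1)\int_A(1-m)\dd P_1 .
\]
One procedure with two looks attains this gap and minimizes both groups' burdens subject to Bayes accuracy.
\item If $\kappa=1$, every outcome achievable for group $a$ alone can be given to both groups at once. In particular, the whole frontier for $c_a$ is achievable with zero gap.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $e=q_b-u_b\ge0$ be the effort of group $b$. A member of group $a$ with the same features can follow the same plan at cost at most $e/\kappa$. Hence
\begin{equation}\label{eq:mimic}
u_a\ge q_b-e/\kappa,\qquad\text{that is,}\qquad u_a-u_b\ge(1-1/\kappa)\,e .
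\end{equation}
Integrating against $P_1$ gives $\gap\ge(1-1/\kappa)\pi^{-1}\int\ell e\dd\mu\ge0$. Since $u_b\in\lip(c_b)$,
\[
\acc_b-\acc_0\le\int(2\ell-1)(q_b-u_b)\dd\mu\le\int\ell e\dd\mu .
\]
This proves (a).

Suppose both groups have Bayes accuracy. Almost everywhere outside $A$ we have $u_a=u_b=0$, so $u_a\le m$ as in Corollary~\ref{cor:margin}. Almost everywhere on $A$ we have $q_b=1$, and~\eqref{eq:mimic} gives
\[
1\ge1-u_b=e\ge\kappa(1-u_a)\ge\kappa(1-m),\qquad u_a-u_b\ge(\kappa-1)(1-m).
\]
This proves that the margin condition is necessary, and it bounds the gap and both burdens from below.

For the converse, choose $v$ with $N_a(v)=1$ and $N_b(v)=\kappa$. Accept exactly when $Z_2=Z_1+(1-m(Z_1))v$. Since $m\in\lip(c_a)$ and $c_b\ge\kappa c_a$, an honest first display is a cheapest route to acceptance for both groups. It costs group $a$ the amount $1-m(x)$ and group $b$ the amount $\kappa(1-m(x))$. Under the margin condition, complying is a best response for both groups almost everywhere on $A$. Almost every point outside $A$ lies in $\supp\nu$, where $m=0$ and abstaining is a best response. All the lower bounds are attained, which proves (b).

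If $\kappa=1$, take $z^+=z+(q(z)-u(z))v$ in Definition~\ref{def:two}. This move costs both groups the same, and $\lip(c_a)\subseteq\lip(c_b)$. Lemma~\ref{lem:outcomes} applies to each group and proves (c).
\end{proof}

If group $b$ is disadvantaged in every direction, any accuracy above $\acc_0$ forces a disparity, under every procedure. If a single kind of change costs both groups the same, the disparity can be removed at no loss of accuracy. That change need not have anything to do with the label, and the predictive features may remain far easier for group $a$ to game.

\subsection{Dispersed Gaming Ability}

With a known cost, Corollary~\ref{cor:margin} says that gaming need not destroy any predictive power. We now measure how much is destroyed when gaming ability varies continuously. Let $c$ be given by a norm on $\R^d$. An individual of ability $V>0$ has cost $c/V$, where $V$ is private and independent of $(X,Y)$.

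Let $Q(x)$ be the acceptance probability at $x$, averaged over $V$. We measure predictive power by the true positive rate minus the false positive rate, $J=\int Q\dd(P_1-P_0)$. For balanced classes, the accuracy is $(1+J)/2$.

\begin{theorem}\label{thm:dispersed}
Suppose $V$ has a log-concave density $f_V$ with supremum $M$. Let $W$ be the $1$-Wasserstein distance between $P_0$ and $P_1$ for the metric $\min\{1,Mc\}$. The supremum $J^*$ of $J$ over all procedures satisfies
\[
W/2\le J^*\le2W .
\]
The lower bound is achieved by a deterministic procedure with two looks, however ties are broken.
\end{theorem}

\begin{proof}
By Kantorovich--Rubinstein duality, $W=\max_{\varphi\in\lip(Mc)}\int\varphi\dd(P_1-P_0)$.

Fix a procedure and let $U_x(v)=\sup_s\{v\,p(s)-C(x,s)\}$ for $v\ge0$. This function is convex and $1$-Lipschitz in $v$. The acceptance probability of a best response at ability $v$ is a subgradient, so it equals $U_x'(v)$ for almost every $v$. As in Lemma~\ref{lem:outcomes}, the difference $H=U_x-U_y$ satisfies $|H|\le c(x,y)$. For $0<t<M$, the set $\{f_V>t\}$ is a bounded interval. Therefore
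\[
Q(x)-Q(y)=\int H'(v)f_V(v)\dd v=\int_0^M\int_{\{f_V>t\}}H'(v)\dd v\dd t\le2M\,c(x,y).
\]
Thus $Q/2\in\lip(Mc)$ and $J\le2W$.

For the lower bound, let $F_V$ be the distribution function of $V$. The function $f_V\circ F_V^{-1}$ is concave on $(0,1)$, because its derivative $(\log f_V)'\circ F_V^{-1}$ is nonincreasing. Its continuous extension to $[0,1]$ equals $M$ at some $r$, so it is at least $M/2$ on $[r/2,(1+r)/2]$. Hence there is an interval $[v_0,v_1]\subset[0,\infty)$ of probability $1/2$ inside which $f_V\ge M/2$.

Take $\varphi\in\lip(Mc)$ attaining $W$, and define $b(x)\in[v_0,v_1]$ by $\pr(b(x)<V\le v_1)=\varphi(x)/2$. Then
\[
\tfrac M2\,|b(x)-b(y)|\le\tfrac12|\varphi(x)-\varphi(y)|\le\tfrac M2\,c(x,y).
\]
Accept exactly when $c(Z_1,Z_2)=b(Z_1)$. Since $b$ is $1$-Lipschitz, the cheapest route to acceptance from $x$ costs $b(x)/V$. Apart from ties, which have probability zero, the individual takes it exactly when $V>b(x)$. So $Q=\pr(V>v_1)+\varphi/2$ and $J=W/2$.
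\end{proof}

For log-concave densities, $1/M$ is of the order of the standard deviation of $V$. This dispersion acts as a limit on resolution: no procedure can treat feature vectors very differently on average if they are much closer than $1/M$. As the dispersion vanishes, $W$ increases to the total variation distance, which is the best value of $J$ without gaming.

\section{Case Study: A Single Credit Score}

We illustrate the frontier with a stylized example in the setting of~\cite{milli}. Let $\X=\R$ and $c(x,z)=(z-x)_+$. Scores are uniform on $[-2,2]$, and the probability of repayment is $\ell(x)=(2+x)/4$. On this interval, $P_1$ has density $(2+x)/8$ and $\nu$ has density $(-x)_+/8$.

Consider the threshold $1-s$ for $s\in[0,1]$. It ranges from the Stackelberg threshold at $s=0$ to the non-strategic threshold at $s=1$. Everyone above $-s$ is accepted, and utility is the ramp $u_s(x)=\min\{1,(x+s)_+\}$. The two-look rule for $(\max\{h^*,u_s\},u_s)$ gives every individual this same utility. Direct integration yields:
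\begin{center}
\begin{tabular}{lcc}
\hline
 & Excess error & Social burden\\
\hline
Threshold & $s^2/16$ & $[(3-s)^3-(2-s)^3]/48$\\
Two-look rule & $s^3/48$ & $[(3-s)^3-(2-s)^3]/48$\\
\hline
\end{tabular}
\end{center}

No procedure improves on the second row. For any $u\in\lip$, the difference $u-u_s$ is nonnegative to the left of some $x_0\in[-s,1-s]$ and nonpositive to its right. The density $r=\mathrm{d}\nu/\mathrm{d}P_1$ is nonincreasing, so
\[
\int(u-u_s)\dd\nu\ge r(x_0)\int(u-u_s)\dd P_1 .
\]
If $u$ has no more burden than $u_s$, the right side is nonnegative, and~\eqref{eq:err} gives $\err\ge s^3/48$.

The trade-off in this example is therefore real, but thresholds overstate it. For $s>0$, their excess error is $3/s$ times what is needed. Giving up about two percentage points of accuracy suffices to lower the burden from $0.40$ to $0.15$, whereas a threshold gives up more than six.

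\section{Related Work}

\paragraph{Strategic classification.}
Hardt et al.~\cite{hardt} give algorithms for separable costs and prove hardness for deterministic classifiers under metric costs. Proposition~\ref{prop:hard} is a counterpart for randomized classifiers. Milli et al.~\cite{milli} pose the trade-off that we study. Braverman and Garg~\cite{braverman} observe that the utility induced by a classifier is Lipschitz, and the first half of Lemma~\ref{lem:outcomes} extends their argument. Randomized and hidden classifiers are also studied in~\cite{geary,ghalme}.

Cohen et al.~\cite{cohen} introduce sequential tests with cumulative manipulation costs, which is the cost model we adopt. For two linear criteria in the Euclidean plane, Qiu and Shan~\cite{qiushan} show that sequential tests preceded by communication can achieve first-best selection. This is the closest precedent for the accuracy claim in Corollary~\ref{cor:margin}. Our results treat arbitrary decision regions and determine the least burden at each accuracy.

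\paragraph{Costly screening.}
Screening through wasteful effort is a classical idea~\cite{nichols,hartline}, and our second move plays this role. Kephart and Conitzer~\cite{kephart} identify conditions on reporting costs, related to the triangle inequality, under which honest reporting is without loss. The honest first display in our constructions is in the same spirit.

Perez-Richet and Skreta design optimal tests under falsification~\cite{prs22}, apply optimal transport to falsification-proof allocation on a scalar score~\cite{prs23}, and give a revelation principle for mechanisms with one score submission~\cite{prs24}. Li and Qiu~\cite{liqiu} trade off allocative efficiency against agents' utility for scalar types and linear costs. They characterize implementable outcomes by a slope bound on $u$, the inequality $u\le q$, and a third, nonconvex condition that ties effort to the slope. Lemma~\ref{lem:outcomes} shows that with a second look only the first two conditions remain, in any dimension. The ramps in our case study are familiar from this one-dimensional literature, where favorable tie-breaking can replace the second look.

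\paragraph{Optimal transport.}
Transport duality has been used for Lipschitz classifiers~\cite{dwork}, multi-item auctions~\cite{ddt}, and adversarial robustness~\cite{bhagoji}. Lemma~\ref{lem:dual} is standard in substance. Our contribution is to identify the transport problem that governs social burden and to show that its value is achievable.

\paragraph{Fairness and private costs.}
Disparities caused by unequal manipulation costs are studied for classifiers in~\cite{milli,hu,keswani}. Theorem~\ref{thm:gap} identifies the part that no procedure can remove. Frankel and Kartik~\cite{frankel} show how private gaming ability obscures information. Qian and Yu~\cite{qianyu} bound the sensitivity of ability-averaged acceptance to a scalar signal, uniformly over screening rules. The upper bound in Theorem~\ref{thm:dispersed} rests on an estimate of the same kind, which we prove for interactive procedures and match up to a constant in every dimension.

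\section{Discussion of the Model}

We cap individual burden at the value of acceptance because an individual can always walk away. The capped measure also makes sense for lotteries, and it equals one minus the social utility discussed in~\cite{milli}. Lemma~\ref{lem:outcomes} and Theorem~\ref{thm:types} describe entire outcomes, so other measures can be optimized in the same way, as in Corollary~\ref{cor:effort}.

Several assumptions matter. The institution must commit to its procedure and know the costs or their distribution. Individuals must best respond, and their changes must not affect their labels. Theorems~\ref{thm:types} and~\ref{thm:gap} let the institution break ties when achieving an outcome. Costs that violate the triangle inequality, such as quadratic costs and some of those allowed in~\cite{milli}, are not covered.

Finally, the second move is deliberately wasteful, and lotteries are unacceptable in some domains. An institution that rejects these tools can still use the frontier as a benchmark. At excess error $\varepsilon$, a burden of $\bur^*(\varepsilon)$ is forced by the population and the costs. Any burden beyond that comes from the choice of procedure.

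\appendix

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

We use Kantorovich duality in the following form~\cite[Theorem 5.10]{villani}. Let $\alpha',\beta'$ be measures of equal finite mass on a Polish space, and let $\sigma$ be a bounded continuous function of two variables. The supremum of $\int\sigma\dd\gamma$ over couplings of $\alpha'$ and $\beta'$ equals the infimum of $\int\varphi\dd\alpha'+\int\psi\dd\beta'$ over bounded continuous $\varphi,\psi$ with $\varphi(y)+\psi(x)\ge\sigma(y,x)$.

\begin{proof}
For $u\in\lip$, the terms $u(y)$ and $1-u(x)$ are nonnegative, and their sum is at least $(1-c(y,x))_+$. Integrating against an admissible $\gamma$ shows that $\tr(\alpha,\beta)$ is at most the stated minimum.

For the reverse inequality, add an isolated point $*$ to $\X$, as is usual in partial transport~\cite{caffarelli}. Let $\alpha'=\alpha+\beta(\X)\delta_*$ and $\beta'=\beta+\alpha(\X)\delta_*$. Let $\sigma=(1-c)_+$ on $\X\times\X$, and let $\sigma=0$ if either argument is $*$. Restricting a coupling to $\X\times\X$ gives an admissible $\gamma$. So for each $\delta>0$, there is a feasible pair $(\varphi,\psi)$ of value at most $\tr(\alpha,\beta)+\delta$.

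On $\X$, set $\bar\varphi=\varphi+\psi(*)$ and $\bar\psi=\psi+\varphi(*)$. The constraints involving $*$ give $\bar\varphi\ge0$, $\bar\psi\ge0$, and $\varphi(*)+\psi(*)\ge0$. Hence $\bar\varphi(y)+\bar\psi(x)\ge1-c(y,x)$. The value of the pair equals $\int\bar\varphi\dd\alpha+\int\bar\psi\dd\beta$. Define
\[
u(x)=\min\Bigl\{1,\ \inf_{y\in\X}\,[\bar\varphi(y)+c(y,x)]\Bigr\}.
\]
Then $u\in\lip$ by the triangle inequality, $u\le\bar\varphi$, and $1-u\le\bar\psi$. Therefore $\int u\dd\alpha+\int(1-u)\dd\beta\le\tr(\alpha,\beta)+\delta$. Let $\delta\to0$.
\end{proof}

\section{Metric Costs Without Room}\label{app:metric}

A general metric space, such as a finite one, may have no move of exactly the required cost. A random number of moves between two points serves instead.

\begin{lemma}\label{lem:metric}
Suppose $c$ is symmetric and $u\in\lip$ is strict. Some procedure has a unique outcome, and this outcome satisfies $\err=\int u\dd\nu$ and $\bur\le\int(1-u)\dd P_1$.
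\end{lemma}

\begin{proof}
Call $z$ \emph{remote} if $c(z,z')\ge1$ for every $z'\ne z$. Raise $u$ to $1$ at all remote points where $h^*=1$. The function remains strict, since any two of its values differ by less than $1$. The integral $\int u\dd\nu$ is unchanged, and $\int(1-u)\dd P_1$ does not increase. It now suffices to produce $(q,u)$, with $q=\max\{h^*,u\}$, as a unique outcome.

Let $z$ be the first display. If $q(z)=u(z)$, accept with this probability and stop. Otherwise $q(z)=1$, the number $b=1-u(z)$ lies in $(0,1)$, and $z$ is not remote. Choose $z'$ with $e=c(z,z')\in(0,1)$, and put $r=\min\{1,e/b\}$. Then $r>e$ and $br/e\le1$.

With probability $1-br/e$, accept at once. Otherwise, request the displays $z',z,z',\dots$ in turn. After each completed request, accept with probability $r$ and otherwise continue. Reject at the first refusal.

Conditional on requests being made, suppose a plan completes $n$ of them in expectation. It is accepted with probability $rn$, so $n\le1/r$, and its payoff from this stage is at most $(r-e)n$. The maximum $(r-e)/r$ is attained by always complying, and attaining it requires acceptance with probability one. The value after displaying $z$ is therefore
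\[
1-\frac{br}{e}+\frac{br}{e}\cdot\frac{r-e}{r}=1-b=u(z).
\]
An individual at $x$ thus maximizes $u(z)-c(x,z)$. By strictness she participates and displays $z=x$, and she is accepted with probability $q(x)$.
\end{proof}

\end{document}
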